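# Dimension-Free Subspace Clustering via Over-Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Factorization Subspace Clustering (k-FSC) fits $k$ subspaces to a data matrix $X$ and allows their dimension $d$ to be overestimated. This paper shows that overestimating $k$ gives a polynomial-time guarantee on every dataset. The required number of subspaces does not depend on $d$, the ambient dimension, or the number of points.

For fixed $\epsilon$, the algorithm returns $2^{O(k)}$ subspaces of dimension $d$ whose squared error exceeds that of the best $k$ subspaces by at most $\epsilon\|X\|_F^2$. Against subspaces of bounded overlap, such as well-conditioned independent ones, $k^{O(1)}$ subspaces suffice. Under a hypothesis on random constraint satisfaction problems, $2^{\Omega(k)}$ subspaces are necessary in general, even if their dimension may grow by any constant factor.

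For sufficiently many independent samples from a sub-Gaussian distribution on the sphere, the same additive error is attained with exactly $k$ subspaces, in polynomial time for fixed parameters. Finally, when the blocks have at least $\operatorname{rank}X$ columns, the noiseless group-sparse objective of k-FSC is matched within a factor $1+\epsilon$ in polynomial time, using $2^{O(k^2\log k/\epsilon^4)}$ blocks.

**Keywords:** subspace clustering; matrix factorization; projective clustering; bicriteria approximation.

## 1 Introduction

Subspace clustering divides a dataset into groups that each lie near a low-dimensional subspace. Self-expressive methods [13, 24] do this through an affinity matrix. Fan [14] proposed k-FSC, which instead factorizes the data directly into $k$ blocks. Like k-plane clustering [7], it is nonconvex. Its algorithm is shown to have vanishing step lengths, but no bound is given on how far its output is from the optimum.

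Existing guarantees for fitting subspaces are mostly of two kinds. The first assumes a generative model and separation between the subspaces [23, 28, 30]. The second holds for all data, but its running time or its number of output subspaces is exponential in the subspace dimension $d$ [5, 11, 16, 17]. Some loss is unavoidable. Deciding whether $k$ lines cover a planar point set is NP-hard [26], so no finite approximation ratio is possible with exactly $k$ subspaces unless P = NP.

The freedom exploited in [14] is to make the blocks wider than necessary. This paper asks what happens when one uses more blocks instead, and how many are needed. The contributions are as follows.

**(1)** For every $X$ and fixed $\epsilon$, a polynomial-time algorithm finds $2^{O(k)}$ subspaces of dimension $d$ with error at most $\mathrm{OPT}+\epsilon\|X\|_F^2$. Against subspaces whose overlap is at most $R$ (Definition 1), the number falls to $(2k/R)^{O(R)}$ (Theorem 1).

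**(2)** Under a random constraint satisfaction hypothesis, this exponent is optimal up to a constant whenever $k$ is a proper power of a prime $q\ge 67$ and $R=k/q$. The lower bound holds even if the dimension may be multiplied by $\sqrt q$ (Theorem 2).

**(3)** With extra time depending exponentially on the number of cells, the algorithm returns exactly $k$ subspaces and a computable bound on their suboptimality (Theorem 3). For sufficiently many sub-Gaussian samples, this gives an additive approximation scheme without any separation condition (Corollary 1).

**(4)** For wide blocks, the noiseless $\ell_{2,1}$ objective of k-FSC is matched within a factor $1+\epsilon$ on all data, with a number of blocks depending only on $k$ and $\epsilon$ (Theorem 4).

**(5)** The subspaces in (1) can be learned in one pass from $O(d)$ random landmarks, where the constant depends on $k$ and $\epsilon$ (Corollary 2).

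Section 2 states the main results and Section 3 gives the algorithm. Section 4 contains the extensions, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2 Over-Segmented k-Factorization

The data matrix is $X=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$, with zero columns discarded. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. All projectors are orthogonal. Running times count arithmetic operations. Eigendecompositions and semidefinite programs are treated as polynomial-time primitives.

For a family $\mathcal S$ of subspaces, let

$$
\operatorname{err}(\mathcal S)=\sum_{i=1}^n\min_{S\in\mathcal S}\operatorname{dist}(x_i,S)^2. \tag{1}
$$

This is the least value of $\|X-DC\|_F^2$ when the blocks of $D$ span the members of $\mathcal S$ and each column of $C$ uses one block. Call $\mathcal S$ a *$(k,d)$-family* if it consists of $k$ subspaces of dimension at most $d$. Let $\mathrm{OPT}$ be the least error of such a family. This is problem (2) of [14] without prescribed cluster sizes.

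**Definition 1.** Let $P_1,\dots,P_k$ be the projectors onto $S_1,\dots,S_k$, and let $P_0$ be the projector onto $S_1\cap\dots\cap S_k$. The *overlap* of the family is

$$
\rho(\mathcal S)=\Big\|\sum_{j=1}^k(P_j-P_0)\Big\|_2 .
$$

The overlap is always at most $k$. For independent subspaces with orthonormal bases $U^{(j)}$, it is at most the squared condition number of $[U^{(1)},\dots,U^{(k)}]$. Bases shared by all the subspaces do not contribute. Thus both geometries in Proposition 1 of [14] have bounded overlap when their individual parts are well conditioned.

**Theorem 1.** *Let $0<\epsilon\le1$ and $1\le R\le k$. For every $X$ and $d$, Algorithm 1 with $\eta=\epsilon/3$ runs in expected time polynomial in $m,n,k$ and $1/\epsilon$. It returns a family $\widehat{\mathcal S}$ of at most*

$$
F=\left(\frac{3k}{\epsilon R}\right)^{O(R/\epsilon^3)}
$$

*subspaces of dimension at most $d$. For every $(k,d)$-family $\mathcal S$ with $\rho(\mathcal S)\le R$,*

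$$
\operatorname{err}(\widehat{\mathcal S})\le\operatorname{err}(\mathcal S)+\epsilon\|X\|_F^2 .
$$

*In particular, $R=k$ gives error at most $\mathrm{OPT}+\epsilon\|X\|_F^2$ with $2^{O(k\epsilon^{-3}\log(3/\epsilon))}$ subspaces.*

Nothing is assumed about the points, their singular values, or the cluster sizes. If $X=X_0+E$ and the columns of $X_0$ lie on $\mathcal S$, then $\operatorname{err}(\mathcal S)\le\|E\|_F^2$. The perturbation $E$ is arbitrary and may include outliers, sparse noise, and entries replaced by zero. The theorem concerns large datasets: for $n\le Fd$, grouping the points $d$ at a time already gives zero error.

The lower bound uses a hypothesis of the type introduced by Feige [15] and extended by Barak, Kindler and Steurer [4]. Let $q$ be prime. Let $\mathcal C\subsetneq\mathbb F_q^r$ be a linear code in which every two coordinates of a random codeword are uniform and independent. A *constraint* on $N$ variables is a pair $(v,z)\in[N]^r\times\mathbb F_q^r$. An assignment $f:[N]\to\mathbb F_q$ satisfies it if $(f(v_l)+z_l)_{l\in[r]}\in\mathcal C$.

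**Assumption 1.** For every such code and all constants $\zeta>0$ and $\kappa\in\mathbb N$, no randomized polynomial-time algorithm does both of the following for all large $N$:

- accept, with probability at least $2/3$, every list of $\kappa N$ constraints of which a fraction $1-\zeta$ can be satisfied simultaneously;
- reject, with probability at least $2/3$, a uniformly random list of $\kappa N$ constraints.

Sum-of-squares lower bounds support this assumption [22]. It is used only in the next theorem.

**Theorem 2.** *Suppose Assumption 1 holds. Let $q\ge67$ be prime, $h\ge2$, $k=q^h$ and $R=k/q$. No randomized polynomial-time algorithm, given arbitrary $X$ and $d$, returns with probability at least $2/3$ a family of at most $(k/R)^{R/12}$ subspaces of dimension at most $\sqrt q\,d$ whose error is at most*

$$
\min_{\mathcal S}\operatorname{err}(\mathcal S)+\tfrac13\|X\|_F^2 .
$$

*Here the minimum is over $(k,d)$-families of overlap at most $R$.*

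For these parameters and fixed $\epsilon\le1/3$, the logarithm of the required number of subspaces is therefore $\Theta(R\log(k/R))$. Fixing $q$ and rounding $k$ down to a power of $q$ gives the threshold $2^{\Theta(k)}$ for unrestricted families. Since $q$ can be any large prime, no constant overestimate of $d$ removes this cost.

## 3 Optimization

The algorithm repeatedly bisects the data into *cells*. If a cell is fitted noticeably better by the comparison family than by one subspace, then some bisection lowers a truncated entropy. The range of that entropy is independent of the dimension, which bounds the number of rounds.

### 3.1 The potential

Write $u_i=x_i/\|x_i\|$. For a nonempty $Z\subseteq[n]$ and $i\in Z$, put

$$
w(Z)=\frac{\sum_{l\in Z}\|x_l\|^2}{\|X\|_F^2},\qquad
p_i=\frac{\|x_i\|^2}{\sum_{l\in Z}\|x_l\|^2},\qquad
M_Z=\sum_{i\in Z}p_i u_iu_i^\top .
$$

Thus $\operatorname{tr}M_Z=1$. For $J\subseteq Z$, define

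$$
p(J)=\sum_{i\in J}p_i,\qquad \psi_i=p_i(u_iu_i^\top-M_Z),\qquad \Delta_J=\sum_{i\in J}\psi_i .
$$

Fix $0<\eta\le\epsilon/3$, and set

$$
\delta=\frac\epsilon3,\qquad a=\frac R{kd},\qquad b=\frac1{\eta d},\qquad \gamma=\frac{\delta^3}{36R}.
$$

Note that $a\le b/3$. The potential and its associated Euclidean norm are

$$
\Psi(M)=\int_a^b\ln\det(I+M/\lambda)\,d\lambda,
\qquad
\|\Delta\|_M^2=\int_a^b\big\|(M+\lambda I)^{-1/2}\Delta(M+\lambda I)^{-1/2}\big\|_F^2\,d\lambda .
$$

Both have closed forms in an eigenbasis of $M$. For $M\succeq0$ of trace one, $0\le\ln\det(I+M/\lambda)\le1/\lambda$. Hence

$$
0\le\Psi(M)\le\ln\frac ba=\ln\frac{k}{\eta R}. \tag{2}
$$

The dimension $d$ cancels in this bound.

### 3.2 Splitting a cell

**Lemma 1.** *Given finitely many vectors $\psi_i$ in a Euclidean space, one can find in expected polynomial time signs $\sigma_i\in\{\pm1\}$ such that $g=\|\sum_i\sigma_i\psi_i\|^2$ satisfies*

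$$
\sum_j\Big\|\sum_{i\in J_j}\psi_i\Big\|^2\le2g
$$

*for every partition $J_1,J_2,\dots$ of the indices.*

**Lemma 2.** *Let $J_+,J_-$ partition $Z$, and let $g=\|\Delta_{J_+}-\Delta_{J_-}\|_{M_Z}^2$. With empty parts omitted,*

$$
p(J_+)\Psi(M_{J_+})+p(J_-)\Psi(M_{J_-})\le\Psi(M_Z)-g/4 .
$$

So the number $g$ serves two purposes. A large value guarantees progress. A small value certifies that no partition of the cell changes its covariance much.

### 3.3 The overall algorithm

**Algorithm 1.** Input: $X,k,d,R,\epsilon,\eta$.

1. Start with the single cell $[n]$.
2. In every cell $Z$, apply Lemma 1 to $(\psi_i)_{i\in Z}$ with the norm $\|\cdot\|_{M_Z}$. Let $g_Z$ be the resulting value.
3. If $\sum_Zw(Z)g_Z>\gamma$, split every cell according to its signs, discard empty cells, and return to step 2.
4. Output the cells and, for each cell, the span of the top $d$ eigenvectors of $M_Z$.

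**Proposition 1.** *Algorithm 1 performs at most $4\gamma^{-1}\ln(k/(\eta R))$ rounds of splitting. Consequently, its number of cells is at most*

$$
F=\left(\frac{k}{\eta R}\right)^{O(R/\epsilon^3)}. \tag{3}
$$

There are never more than $n$ cells, so each round takes expected polynomial time even when $F$ is large.

## 4 Extensions

### 4.1 Exactly k subspaces

For a final cell $Z$, let $\Pi_Z$ project onto the eigenvectors of $M_Z$ whose eigenvalues exceed $b$. Its rank is less than $\eta d$. Define

$$
\tau=\sum_Zw(Z)\operatorname{tr}(\Pi_ZM_Z).
$$

This is the fraction of the energy that the algorithm has placed in subspaces much smaller than $d$.

**Theorem 3.** *For every $X$ and every $(k,d)$-family $S_1,\dots,S_k$ of overlap at most $R$, there is an assignment $Z\mapsto j(Z)$ of the final cells such that*

$$
\sum_Z\sum_{i\in Z}\operatorname{dist}(x_i,S_{j(Z)})^2
\le\operatorname{err}(\mathcal S)+(\epsilon+4\sqrt\tau)\|X\|_F^2. \tag{4}
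$$

*In additional time $k^F\operatorname{poly}(m,n)$, one can find a single $(k,d)$-family whose error is at most the right side of (4) for all such $\mathcal S$.*

The algorithm computes $\tau$, so the bound can be checked on the data at hand. It also controls the purity of the cells. Suppose each point's squared distance to every other subspace exceeds that to its nearest one by at least $\theta\|x_i\|^2$. Then the assignment in (4) mislabels points of total weight at most $(\epsilon+4\sqrt\tau)/\theta$.

**Corollary 1.** *Fix $k,L$ and $\epsilon$. Let the columns of $X$ be independent copies of a random unit vector $x$ satisfying*

$$
\mathbb E\exp\big(d\langle x,v\rangle^2/L\big)\le2\quad\text{for every unit vector }v .
$$

*There is a constant $n_0=n_0(k,L,\epsilon)$ such that, if $n\ge n_0d$, an algorithm running in expected polynomial time returns a $(k,d)$-family of error at most $\mathrm{OPT}+\epsilon n$ with probability at least $0.99$. The degree of the polynomial is an absolute constant.*

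For example, the condition holds with an absolute $L$ for every mixture of uniform distributions on spheres of subspaces of dimension at least $d$. These subspaces may intersect in any way. The corollary does not require the data to lie near subspaces at all.

### 4.2 The group-sparse objective

The noiseless k-FSC model uses blocks $D^{(j)}\in\mathbb R^{m\times\hat d}$ whose columns have norm at most one. Write $\|\cdot\|_{2,1}$ for the sum of column norms, and let

$$
\Phi_k(X)=\inf\Big\{\sum_{j=1}^k\|C^{(j)}\|_{2,1}:\ \sum_{j=1}^kD^{(j)}C^{(j)}=X\Big\}. \tag{5}
$$

A point may use several blocks in (5). Problem (5) of [14] also imposes incoherence between blocks. That constraint can only increase the infimum, and it is not imposed on the output below.

**Theorem 4.** *Let $0<\epsilon\le1$, $k\ge2$ and $\hat d\ge\operatorname{rank}X$. In expected time polynomial in $m,n,k,\hat d$ and $1/\epsilon$, one can find a factorization $X=DC$ with the following properties:*

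- *it has $2^{O(k^2\log k/\epsilon^4)}$ blocks of width $\hat d$, with columns of norm one;*
- *every column of $C$ uses exactly one block;*
- *its objective is at most $(1+\epsilon)\Phi_k(X)$.*

Here the error is multiplicative, and no subspace dimension is supplied. The algorithm in Appendix E again bisects cells by Lemma 1, but uses the objective itself as the potential.

### 4.3 Arbitrarily large datasets

**Corollary 2.** *Let $F\ge k$ be the bound of Theorem 1 and $s=\lceil(16F/\epsilon)^2d\rceil$. Draw $s$ columns independently with probabilities proportional to $\|x_i\|^2$, normalize them, and run Algorithm 1 on this sample. With probability at least $0.99$, the output satisfies the guarantee of Theorem 1 on all of $X$ with $2\epsilon$ in place of $\epsilon$. This takes one pass, expected time $O(mn)+m\operatorname{poly}(s)$, and memory $O(ms)+\operatorname{poly}(s)$.*

Labeling all points by their nearest subspaces then takes $O(Fdmn)$ time.

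### 4.4 Complexity comparison

Table 1 lists guarantees that hold for arbitrary data. The earlier results have relative error, which is stronger than additive error when $\mathrm{OPT}$ is small. Their cost is an exponential dependence on $d$ or, for PCA, a $k$-fold increase in dimension.

**Table 1.** Guarantees for (1), with $\epsilon$ fixed. Some sources state their results for affine subspaces.

| Method | Number of subspaces | Dimension | Error | Time |
|---|---|---|---|---|
| PCA | $1$ | $kd$ | $\mathrm{OPT}$ | polynomial |
| [5] | $k$ | $d$ | $\mathrm{OPT}$ | $n^{O(kdm)}$ |
| [11] | $k$ | $d$ | $(1+\epsilon)\mathrm{OPT}$ | $m\,n^{O(kd^3)}$ |
| [16] | $\log n\,(kd\log\log n)^{O(d)}$ | $d$ | $2^{O(d)}\mathrm{OPT}$ | $mn(kd)^{O(d)}$ |
| Theorem 1 | $2^{O(k)}$ | $d$ | $\mathrm{OPT}+\epsilon\lVert X\rVert_F^2$ | polynomial |

## 5 Connection with previous work

To my knowledge, no earlier polynomial-time algorithm attains small additive error for (1) on all data with subspaces of dimension $d$ whose number is independent of $d$. Dimension reduction and coresets [17] remove the dependence on $m$, but leave a search that is exponential in $d$. Charikar and Hu [8] give constant-factor approximations for orthogonal nonnegative factorization, where the blocks have dimension one. Bhaskara and Tai [6] give additive bicriteria guarantees for sparse dictionary learning by enlarging the dictionary and the sparsity. Tillmann [29] lists the complexity of $\ell_1$ dictionary learning as open. Theorem 4 concerns wide blocks and does not settle that question.

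Hardt and Moitra [20] give evidence that finding even one subspace containing a small fraction of arbitrary data is hard. List-decoding algorithms for subspaces and covariances [3, 12] avoid this through distributional conditions, and obtain finer parameter recovery than is claimed here. Theorem 1 makes no such assumption, and its guarantee concerns the fitting error.

Several ingredients come from earlier work:

- The log-determinant in $\Psi$ is the coding rate of Ma, Derksen, Hong and Wright [25]. Up to centering and weights, the Gram matrix of the $\psi_i$ is the entrywise square of the ridge affinity of [24], integrated over the ridge parameter.
- Refining a partition until a bounded potential stops decreasing follows weak regularity [18] and the analysis of decision trees by Kearns and Mansour [21]. Lemma 1 is Nesterov's rounding theorem [27]. Alon and Naor [1] used semidefinite rounding for regularity partitions.
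- The alternative in Theorem 3 between enumeration and small structure resembles threshold-rank methods for graph partitioning [2, 19].
- Appendix E uses the Bures metric and a contraction due to Datta and Renner [10].
- Reductions from random constraints to learning with an enlarged output class were developed by Daniely, Linial and Shalev-Shwartz [9].

No theorem of [14] is used in the proofs.

## 6 Conclusion

For a fixed small additive error, $2^{O(k)}$ subspaces make the fitting problem polynomial in every dimension, and under Assumption 1 this order is necessary. Bounded overlap reduces the number to a polynomial in $k$. The wide-block k-FSC objective also admits a dimension-free guarantee, with multiplicative error.

The constants are large, no experiments are reported, and the results do not analyze the alternating algorithm of [14]. The best exponent for small overlap and the number of blocks needed for (5) remain open.

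## A Proofs for Section 3

**Proof of Lemma 1.** Let $K$ be the Gram matrix of the $\psi_i$, and put

$$
v=\max\{\langle K,Y\rangle:Y\succeq0,\ Y_{ii}=1\}.
$$

For any partition, the matrix with $Y_{il}=1$ when $i,l$ share a part and $Y_{il}=0$ otherwise is feasible. Thus every sum in the lemma is at most $v$.

Nesterov's theorem [27] states that, for $K\succeq0$, random hyperplane rounding of a feasible $Y$ gives signs with $\mathbb E\,\sigma^\top K\sigma\ge(2/\pi)\langle K,Y\rangle$. Also $\sigma^\top K\sigma\le v$ always. Rounding an optimal $Y$ therefore reaches $v/2$ with probability greater than $1/4$. Repeat until it does. Solving the program to one percent accuracy also suffices. ∎

**Proof of Lemma 2.** If a part is empty, then $g=0$ and the claim is immediate. Otherwise write $M=M_Z$, $M_\pm=M_{J_\pm}$ and $\pi_\pm=p(J_\pm)$. For $\lambda>0$, put

$$
Y_\pm=(M+\lambda I)^{-1/2}(M_\pm-M)(M+\lambda I)^{-1/2}.
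$$

Then $\pi_+Y_++\pi_-Y_-=0$. Since $\pi_\pm(M_\pm+\lambda I)\preceq M+\lambda I$, we have $0\prec I+Y_\pm\preceq I/\pi_\pm$.

For $0<\pi\le1$ and $0<1+y\le1/\pi$,

$$
y-\ln(1+y)=\int_0^y\frac{t}{1+t}\,dt\ge\frac{\pi y^2}2 .
$$

It follows that

$$
\begin{aligned}
\ln\det(I+M/\lambda)-\sum_\pm\pi_\pm\ln\det(I+M_\pm/\lambda)
&=\sum_\pm\pi_\pm\operatorname{tr}\big(Y_\pm-\ln(I+Y_\pm)\big)\\
&\ge\tfrac12\sum_\pm\|\pi_\pm Y_\pm\|_F^2 .
\end{aligned}
$$

Now $\pi_\pm(M_\pm-M)=\Delta_{J_\pm}$ and $\Delta_{J_-}=-\Delta_{J_+}$. Integration over $[a,b]$ gives a decrease of at least $\|\Delta_{J_+}\|_M^2=g/4$. ∎

**Proof of Proposition 1.** By Lemma 2, each round lowers $\sum_Zw(Z)\Psi(M_Z)$ by more than $\gamma/4$. By (2), this sum stays in $[0,\ln(k/(\eta R))]$. Each round at most doubles the number of cells. ∎

## B Proof for Theorem 1

Fix a $(k,d)$-family of overlap at most $R$, with projectors $P_0,P_1,\dots,P_k$ as in Definition 1. Fix a final cell $Z$, and abbreviate $M=M_Z$ and $g=g_Z$.

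Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalues greater than $b$, and let $\bar\Pi=I-\Pi$. Partition $Z$ into $J_1,\dots,J_k$ by nearest subspace, and write $\Delta_j=\Delta_{J_j}$. Then

$$
\sum_j\Delta_j=0,\qquad\sum_j\|\Delta_j\|_M^2\le2g. \tag{6}
$$

The fraction of the cell's energy captured by the family is

$$
c_Z=\sum_j\sum_{i\in J_j}p_i\,u_i^\top P_ju_i .
$$

The first lemma controls the part of this quantity that lies in the range of $\bar\Pi$.

**Lemma 3.** *Suppose $0\preceq G_j\preceq\bar\Pi$, $\operatorname{tr}G_j\le d$, and $\sum_jG_j\preceq R'I$ with $R'\ge R$. Then*

$$
\sum_j\langle G_j,\Delta_j\rangle\le\sqrt{18R'g}.
$$

*Proof.* Work in an eigenbasis of $M$, with eigenvalues $\mu_\alpha$. We have

$$
\|\Delta\|_M^2=\sum_{\alpha,\beta}\omega_{\alpha\beta}\Delta_{\alpha\beta}^2,\qquad
\omega_{\alpha\beta}=\int_a^b\frac{d\lambda}{(\mu_\alpha+\lambda)(\mu_\beta+\lambda)} .
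$$

The entry $(G_j)_{\alpha\beta}$ vanishes unless $\nu=\max(\mu_\alpha,\mu_\beta)\le b$. In that case, since $a\le b/3$,

$$
\omega_{\alpha\beta}\ge\frac{b-a}{(\nu+a)(\nu+b)}\ge\frac1{3(\mu_\alpha+\mu_\beta+a)} .
$$

Using $G_j^2\preceq G_j$, we obtain

$$
\sum_{j,\alpha,\beta}\frac{(G_j)_{\alpha\beta}^2}{\omega_{\alpha\beta}}
\le3\sum_j\big(2\operatorname{tr}(MG_j^2)+a\operatorname{tr}G_j^2\big)
\le3(2R'+akd)\le9R'.
$$

Cauchy–Schwarz and (6) finish the proof. ∎

The next lemma separates the two parts of the spectrum. For $0\le j\le k$, define

$$
Q_j=\bar\Pi P_j\bar\Pi,\qquad H_j=(1+\delta)Q_j(Q_j+\delta I)^{-1}.
$$

Then $0\preceq H_j\preceq\bar\Pi$ and $\operatorname{rank}H_j\le d$.

**Lemma 4.** *For $j\in[k]$, we have $P_j\preceq(1+\delta)\Pi+H_j$ and $H_0\preceq H_j$. Moreover,*

$$
\sum_{j=1}^k(H_j-H_0)\preceq\frac{2R}\delta I .
$$

*Proof.* Let $U$ be an orthonormal basis of $S_j$, and put $V=\bar\Pi U$. For any vectors $x$ and $c$,

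$$
2\langle\Pi x,\Pi Uc\rangle\le(1+\delta)\|\Pi x\|^2+\frac{\|c\|^2-\|Vc\|^2}{1+\delta}.
$$

Therefore

$$
\begin{aligned}
x^\top P_jx&=\max_c\big(2\langle x,Uc\rangle-\|c\|^2\big)\\
&\le(1+\delta)\|\Pi x\|^2+\max_c\Big(2\langle x,Vc\rangle-\frac{c^\top(V^\top V+\delta I)c}{1+\delta}\Big).
\end{aligned}
$$

The last maximum is $(1+\delta)x^\top V(V^\top V+\delta I)^{-1}V^\top x$. Since $VV^\top=Q_j$, it equals $x^\top H_jx$. This proves the first assertion.

Put $K=(Q_0+\delta I)^{-1}$ and $E_j=Q_j-Q_0\succeq0$. Then

$$
H_j-H_0=\delta(1+\delta)\big(K-(K^{-1}+E_j)^{-1}\big).
$$

Apply $0\preceq I-(I+B)^{-1}\preceq B$ to $B=K^{1/2}E_jK^{1/2}$. This gives

$$
0\preceq H_j-H_0\preceq\delta(1+\delta)KE_jK .
$$

Finally, $\sum_jE_j\preceq RI$ and $\|K\|_2\le1/\delta$. ∎

We now prove the theorem. By Lemma 4, $\operatorname{tr}M=1$ and (6),

$$
c_Z\le\delta+\sum_jp(J_j)\operatorname{tr}\big((\Pi+H_j)M\big)+\sum_j\langle H_j-H_0,\Delta_j\rangle .
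$$

Lemma 3 with $R'=2R/\delta$ bounds the last sum by $6\sqrt{Rg/\delta}$.

Let $\operatorname{top}_d(M)$ be the sum of the $d$ largest eigenvalues of $M$. The matrix $\Pi+H_j$ lies between $0$ and $I$ and has rank at most $d+\eta d$. Every eigenvalue of $M$ after the $d$-th is at most $1/d$. Hence

$$
\operatorname{tr}\big((\Pi+H_j)M\big)\le\operatorname{top}_d(M)+\eta ,
$$

and so

$$
c_Z\le\operatorname{top}_d(M_Z)+\delta+\eta+6\sqrt{Rg_Z/\delta}.
$$

Average with weights $w(Z)$. By Jensen's inequality and the stopping rule, the last term averages to at most $6\sqrt{R\gamma/\delta}=\delta$. Consequently,

$$
\frac{\operatorname{err}(\widehat{\mathcal S})}{\|X\|_F^2}
\le\sum_Zw(Z)\big(1-\operatorname{top}_d(M_Z)\big)
\le\sum_Zw(Z)(1-c_Z)+3\delta
=\frac{\operatorname{err}(\mathcal S)}{\|X\|_F^2}+\epsilon .
$$

The number of subspaces and the running time follow from Proposition 1 and Lemma 1. ∎

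## C Proof for Theorem 2

We need a uniform deviation bound.

**Lemma 5.** *Let $x_1,\dots,x_n$ be independent copies of a random unit vector $x$, and let $F,\ell\ge1$. With probability at least $0.99$, every list of $F$ projectors of rank at most $\ell$ satisfies*

$$
\Big|\frac1n\sum_i\max_j\|P_jx_i\|^2-\mathbb E\max_j\|P_jx\|^2\Big|\le4F\sqrt{\ell/n}.
$$

*Proof.* For independent random signs $\sigma_i$, the Rademacher complexity for one projector is

$$
\mathbb E\sup_P\frac1n\Big\langle P,\sum_i\sigma_ix_ix_i^\top\Big\rangle
\le\frac{\sqrt\ell}n\,\mathbb E\Big\|\sum_i\sigma_ix_ix_i^\top\Big\|_F
\le\sqrt{\ell/n}.
$$

The identity $\max(f,f')=(f+f'+|f-f'|)/2$ and the contraction inequality show that Rademacher complexity is subadditive under maxima. By symmetrization, each one-sided supremum has expectation at most $2F\sqrt{\ell/n}$. By McDiarmid's inequality, each exceeds its expectation by more than $2/\sqrt n$ with probability at most $e^{-8}$. ∎

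**Construction.** Choose a nonzero vector $y_l$ on each of the $r=(q^h-1)/(q-1)$ lines through the origin of $\mathbb F_q^h$. Let

$$
\mathcal C=\{(\langle y_l,t\rangle)_{l\in[r]}:t\in\mathbb F_q^h\}.
$$

This code has $k$ words and pairwise independent uniform coordinates. Also $r\ge R$ and $r>h$.

Given $n=\kappa N$ constraints, index the $m=rNq$ coordinates by $[r]\times[N]\times\mathbb F_q$, and put $d=rN$. Map a constraint $(v,z)$ to the unit vector

$$
x=\frac1{\sqrt r}\sum_{l=1}^re_{(l,v_l,z_l)} .
$$

**Nearly satisfiable instances.** Suppose $f$ satisfies a fraction $0.95$ of the constraints. For $c\in\mathcal C$, let

$$
S_c=\operatorname{span}\{e_{(l,v,c_l-f(v))}:l\in[r],\ v\in[N]\}.
$$

Each $S_c$ has dimension $d$, and every satisfied constraint gives a point in some $S_c$. Each coordinate vector belongs to exactly $k/q$ of these subspaces, so the overlap is $R$. The family has error at most $0.05n$.

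**Random instances.** Let $F=\lfloor q^{R/12}\rfloor$. Fix a projector $P$ of rank at most $\sqrt q\,d$, and write $\alpha_l=(l,v_l,z_l)$. Then

$$
\|Px\|^2=\frac1r\sum_lP_{\alpha_l\alpha_l}+\frac1r\sum_{l\ne l'}P_{\alpha_l\alpha_{l'}} .
$$

By Cauchy–Schwarz, the second term has expected absolute value at most $\|P\|_F/(Nq)\le\sqrt{r/(Nq)}$.

The variables $P_{\alpha_l\alpha_l}$ are independent and lie in $[0,1]$. The average of their means is $\operatorname{tr}P/m\le q^{-1/2}$. With $t=\frac12\ln q$, convexity and the arithmetic–geometric mean inequality give

$$
\mathbb E\exp\Big(t\sum_lP_{\alpha_l\alpha_l}\Big)\le\big(1+q^{-1/2}(e^t-1)\big)^r\le2^r .
$$

For any fixed list of $F$ such projectors, it follows that

$$
\mathbb E\max_j\|P_jx\|^2
\le\frac{\ln F+r\ln2}{rt}+F\sqrt{\frac r{Nq}}
\le\frac16+\frac13+F\sqrt{\frac r{Nq}} .
$$

Apply Lemma 5 with $\ell=m$, noting that $m/n=rq/\kappa$. Choose the constant $\kappa$ sufficiently large, and then let $N$ be large. With probability at least $0.99$, every family of $F$ subspaces of dimension at most $\sqrt q\,d$ has error at least $0.45n$.

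Suppose the algorithm excluded by the theorem existed. Run it, and accept when it returns a family of the permitted size and dimension with error at most $0.4n$. Since $0.05+1/3<0.4$, this accepts every nearly satisfiable instance with probability at least $2/3$. It rejects a random instance with probability at least $0.99$. This contradicts Assumption 1. ∎

## D Proofs for Theorem 3 and the corollaries

**Proof of Theorem 3.** Use the notation of Appendix B, and put $\tau_Z=\operatorname{tr}(\Pi M)$. For a unit vector $u$,

$$
|u^\top P_ju-u^\top Q_ju|=\big|\|P_ju\|^2-\|P_j\bar\Pi u\|^2\big|\le2\|\Pi u\| .
$$

Also $\sum_ip_i\|\Pi u_i\|\le\sqrt{\tau_Z}$. Replace $P_j$ by $Q_j$, apply Lemma 3 with $G_j=Q_j-Q_0$ and $R'=R$, and then replace $Q_j$ by $P_j$. This gives

$$
\begin{aligned}
c_Z&\le\sum_jp(J_j)\operatorname{tr}(Q_jM)+\sqrt{18Rg_Z}+2\sqrt{\tau_Z}\\
&\le\max_j\operatorname{tr}(P_jM)+\sqrt{18Rg_Z}+4\sqrt{\tau_Z}.
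\end{aligned}
$$

Let $j(Z)$ attain the maximum. Averaging over cells and using $\sqrt{18R\gamma}\le\epsilon$ proves (4).

For the algorithmic assertion, try all assignments of cells to $k$ groups. Fit each group by rank-$d$ PCA and keep the best family. ∎

**Proof of Corollary 1.** Take $R=k$ and run the algorithm with accuracy $\epsilon/2$. Let $F$ be the bound (3).

Let $\Pi$ have orthonormal basis $v_1,\dots,v_\ell$, where $1\le\ell\le\eta d$. Convexity gives

$$
\mathbb E\exp\frac{\|\Pi x\|^2}{L\eta}
\le\frac1\ell\sum_{t=1}^\ell\mathbb E\exp\frac{d\langle x,v_t\rangle^2}L\le2 .
$$

The same bound is trivial for $\Pi=0$. Thus any $F$ such projectors satisfy $\mathbb E\max_j\|\Pi_jx\|^2\le L\eta\ln(2F)$.

Lemma 5 is uniform over projectors, so it applies to those selected by the algorithm. With probability at least $0.99$,

$$
\tau\le L\eta\ln(2F)+4F\sqrt{d/n}.
$$

By (3), $\ln F=O(k\epsilon^{-3}\ln(1/\eta))$, so the first term tends to zero with $\eta$. Choose $\eta$, and then $n_0$, in terms of $k,L,\epsilon$ so that $\tau\le(\epsilon/8)^2$. Theorem 3 gives the result. ∎

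**Proof of Corollary 2.** Let $u$ equal $u_i$ with probability $\|x_i\|^2/\|X\|_F^2$. For every family,

$$
\operatorname{err}(\mathcal S)/\|X\|_F^2=1-\mathbb E\max_j\|P_ju\|^2 .
$$

By Lemma 5, the sample estimates this quantity within $\epsilon/4$, simultaneously for all families of at most $F$ subspaces of dimension at most $d$. Overlap does not depend on the data. Theorem 1 on the sample therefore gives total additive error at most $3\epsilon/2$.

For one-pass sampling, read $s$ columns at a time. Independently replace each stored sample with probability equal to the new batch's share of the total weight seen so far. Draw each replacement from the batch in proportion to weight. With an alias table for each batch, this takes $O(mn+ms)$ time. The remaining computations take place in the span of the $s$ landmarks. ∎

## E Proof for Theorem 4

Projecting a dictionary onto the column space of $X$ preserves feasibility. We may therefore assume $m=\operatorname{rank}X\le\hat d$.

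### E.1 Blocks as positive definite matrices

Let $A\succ0$ have trace one. There is a block $D_A$ with unit columns and $D_AD_A^\top=\hat dA$. To construct it, start from $[\sqrt{\hat d}A^{1/2},0]$ and equalize the column norms by plane rotations. The shortest coefficient vector representing $x$ in this block has norm $\sqrt{x^\top A^{-1}x/\hat d}$.

We maintain a partition into cells, each with its own matrix $A$. Within a cell $Z$, redefine

$$
\ell_i=\sqrt{x_i^\top A^{-1}x_i},\qquad
\phi_Z=\sum_{i\in Z}\ell_i,\qquad
p_i=\frac{\ell_i}{\phi_Z},\qquad
u_i=\frac{A^{-1/2}x_i}{\ell_i},
$$

$$
M=\sum_ip_iu_iu_i^\top,\qquad
\Sigma=M+A,\qquad
\psi_i=p_i(u_iu_i^\top-A).
$$

The $u_i$ are unit vectors, and $\operatorname{tr}\Sigma=2$. With $\phi=\sum_Z\phi_Z$, the resulting factorization has objective $\phi/\sqrt{\hat d}$. Put $\phi^*=\sqrt{\hat d}\,\Phi_k(X)$. Our goal is $\phi\le(1+\epsilon)\phi^*$.

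In an eigenbasis of $\Sigma$ with eigenvalues $\mu_\alpha$, define

$$
\|\Delta\|_\Sigma^2=\sum_{\alpha,\beta}\frac{2\Delta_{\alpha\beta}^2}{\mu_\alpha+\mu_\beta}.
$$

For symmetric matrices, Cauchy–Schwarz gives

$$
\Big|\sum_j\langle\Delta_j,H_j\rangle\Big|
\le\Big(\sum_j\|\Delta_j\|_\Sigma^2\Big)^{1/2}\Big(\sum_j\operatorname{tr}(\Sigma H_j^2)\Big)^{1/2}. \tag{7}
$$

### E.2 A descent step

**Lemma 6.** *Given signs $\sigma_i$, put $\Delta=\sum_i\sigma_i\psi_i$ and $g=\|\Delta\|_\Sigma^2$. One can compute positive definite matrices $A_+,A_-$ of trace one such that*

$$
\sum_{i\in Z}\sqrt{x_i^\top A_{\sigma_i}^{-1}x_i}\le(1-g/16)\phi_Z .
$$

*Proof.* Solve $\Sigma H+H\Sigma=2\Delta$ for symmetric $H$. Then $\langle H,\Delta\rangle=\operatorname{tr}(\Sigma H^2)=g$.

We have $-\Sigma\preceq\Delta\preceq\Sigma$. If $Hv=\theta v$, then $\theta\,v^\top\Sigma v=v^\top\Delta v$. Hence $\|H\|_2\le1$. Set

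$$
W_\pm=I\pm H/4,\qquad A_\pm=\frac{A^{1/2}W_\pm A^{1/2}}{\operatorname{tr}(AW_\pm)} .
$$

Using $\sqrt{yz}\le(y+z)/2$ and $W_\pm^{-1}\preceq I\mp H/4+H^2/8$, we obtain

$$
\begin{aligned}
\frac1{\phi_Z}\sum_i\sqrt{x_i^\top A_{\sigma_i}^{-1}x_i}
&\le\frac12\sum_ip_i\big(u_i^\top W_{\sigma_i}^{-1}u_i+\operatorname{tr}(AW_{\sigma_i})\big)\\
&\le1-\frac18\langle H,\Delta\rangle+\frac1{16}\operatorname{tr}(MH^2)
\le1-\frac g{16}.
\end{aligned}
$$

This proves the lemma. ∎

### E.3 A certificate

Take any feasible $k$-block factorization in (5), and put

$$
B_j=\frac{D^{(j)}D^{(j)\top}}{\hat d},\qquad
t_i=\sqrt{\hat d}\sum_j\|C^{(j)}_{:i}\| .
$$

Then $B_j\succeq0$, $\operatorname{tr}B_j\le1$ and $t_i\ge0$. For every vector $y$,

$$
\langle y,x_i\rangle\le t_i\max_j\sqrt{y^\top B_jy}. \tag{8}
$$

**Lemma 7.** *Let $B_1,\dots,B_k$ and $t_i$ have these properties, and let $0<\delta\le1/3$. Suppose that*

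$$
\sum_{j=1}^k\Big\|\sum_{i\in J_j}\psi_i\Big\|_\Sigma^2\le\Gamma
$$

*for every partition of $Z$ into $k$ possibly empty parts. Then*

$$
\sum_{i\in Z}t_i\ge\phi_Z\Big(1-\frac{3\delta}2-\frac k\delta\sqrt{2\Gamma}\Big).
$$

*Proof.* Define

$$
G=A+\frac\delta k\sum_jB_j,\qquad
T=G^{-1/2}A^{1/2},\qquad
\bar T=\frac{T+T^\top}2,\qquad
H_j=G^{-1/2}B_jG^{-1/2}.
$$

Since $A\preceq G$, we have $TT^\top\preceq I$, and hence $-I\preceq\bar T\preceq I$. Using also $A^{1/2}\preceq G^{1/2}$,

$$
\operatorname{tr}\big(A(I-\bar T)\big)
\le\operatorname{tr}\big(G(I-\bar T)\big)
=\operatorname{tr}G-\operatorname{tr}(G^{1/2}A^{1/2})
\le\operatorname{tr}G-\operatorname{tr}A\le\delta .
$$

Let $\nu_i=u_i^\top\bar Tu_i\le1$. The partition with one nonempty part gives $\|M-A\|_\Sigma^2\le\Gamma$. By (7),

$$
\sum_ip_i\nu_i\ge1-\delta-\sqrt{2\Gamma}. \tag{9}
$$

Next, $\operatorname{tr}(AH_j)=\operatorname{tr}(TT^\top B_j)\le1$ and $\sum_jH_j\preceq(k/\delta)I$. The second bound implies

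$$
\sum_jH_j^2\preceq\frac k\delta\sum_jH_j\preceq\frac{k^2}{\delta^2}I .
$$

Let $h_i=\max_ju_i^\top H_ju_i$, and partition $Z$ into sets $J_j$ by a maximizing index. Then (7) gives

$$
\sum_ip_ih_i
=\sum_jp(J_j)\operatorname{tr}(AH_j)+\sum_j\Big\langle H_j,\sum_{i\in J_j}\psi_i\Big\rangle
\le1+\frac k\delta\sqrt{2\Gamma}. \tag{10}
$$

Apply (8) with $y=G^{-1/2}u_i$. It yields $\nu_i\le(t_i/\ell_i)\sqrt{h_i}$. We claim that

$$
t_i/\ell_i\ge(3\nu_i-h_i)/2 .
$$

This is immediate if $\nu_i\le0$. Otherwise $h_i>0$, and it follows from $h_i^{-1/2}\ge(3-h_i)/2$ and $\nu_i\le1$.

Average the claim with weights $p_i$, substitute (9) and (10), and use $3\le k/\delta$. ∎

### E.4 The algorithm

**Initialization.** Start with one cell and $A=I/m$. While $\|M-A\|_\Sigma^2>1/1152$, apply Lemma 6 with all signs positive. Initially $\phi=\sqrt m\sum_i\|x_i\|$, and always $\phi\ge\sum_i\|x_i\|$. This phase therefore stops after $O(1+\log m)$ steps.

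For any feasible $k$-block factorization, (8) also holds with the single matrix $k^{-1}\sum_jB_j$ and the numbers $\sqrt k\,t_i$. Apply Lemma 7 with one block, $\delta=1/6$ and $\Gamma=1/1152$. Taking the infimum over factorizations gives

$$
\phi\le2\sqrt k\,\phi^*. \tag{11}
$$

**Splitting.** Put $\gamma'=(\epsilon^2/(48k))^2$. In each cell, apply Lemma 1 with the norm $\|\cdot\|_\Sigma$ to obtain signs and a value $g_Z$. Stop if

$$
\sum_Z\phi_Zg_Z\le\gamma'\phi .
$$

Otherwise split every cell by Lemma 6, discarding empty parts, and repeat. Perform at most $\lceil16\ln(2\sqrt k)/\gamma'\rceil$ rounds.

Each round multiplies $\phi$ by at most $1-\gamma'/16$. If all rounds are performed, (11) gives $\phi\le\phi^*$.

If the algorithm stops earlier, apply Lemma 7 in every cell with $\delta=\epsilon/6$ and $\Gamma=2g_Z$. Sum over cells, use Jensen's inequality, and take the infimum over factorizations. This gives

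$$
\phi^*\ge\phi\Big(1-\frac\epsilon4-\frac{12k}\epsilon\sqrt{\gamma'}\Big)=\phi\Big(1-\frac\epsilon2\Big).
$$

In both cases $\phi\le(1+\epsilon)\phi^*$.

There are $O(k^2\log k/\epsilon^4)$ rounds. Each at most doubles the number of cells, and there are never more than $n$ cells. This proves the bounds on the number of blocks and the running time. ∎
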